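\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{define}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sq}[1]{\lVert #1\rVert^2}

\begin{document}

\title{A Short Convergence Proof for\\ Three-Operator Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Three-operator splitting (TOS) minimizes a sum of three convex functions using two proximal steps and one gradient step per iteration. Wang, Fazlyab, Chen and Preciado certify its convergence rates by matrix inequalities, which they solve by computer. We give a short proof of their $O(1/k)$ bound on the optimality residual, for all the parameters that their theorem covers. The proof consists of one inner-product identity and one chain of function-value comparisons, started at the midpoint of the two proximal iterates. It uses neither cocoercivity of the gradient nor Young's inequality. The same chain proves their bound on the objective value for a strictly larger set of parameters, and the same identity solves both of their sublinear matrix inequalities by hand. A scalar example shows that the best residual constant obtained in this way cannot be improved.
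\end{abstract}

\section{Introduction}
Consider the composite problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^d} F(x)=f(x)+g(x)+h(x),
\end{equation}
in which all three terms are closed proper convex functions and $\nabla h$ is $L_h$-Lipschitz. A typical instance is a constrained optimal control problem, with $h$ the cost and $f,g$ the indicators of the input constraints and of the dynamics. Davis and Yin \cite{DY} introduced the following method for \eqref{eq:prob}.

\begin{algorithm}
\caption{Three-Operator Splitting (TOS)}\label{alg}
Given $z^0\in\R^d$ and $\alpha,\lambda>0$, repeat for $k=0,1,\dots$
\[
\begin{aligned}
x_B^k&=\prox_{\alpha g}(z^k),\\
y^k&=2x_B^k-z^k-\alpha\nabla h(x_B^k),\\
x_A^k&=\prox_{\alpha f}(y^k),\\
z^{k+1}&=z^k+\lambda(x_A^k-x_B^k).
\end{aligned}
\]
\end{algorithm}

Wang, Fazlyab, Chen and Preciado \cite{WFCP} prove three theorems on Algorithm~\ref{alg}, each deducing a rate from a matrix inequality. Only the first applies to \eqref{eq:prob} without further regularity. We take this theorem, together with the explicit rates that accompany it, as their main result, and our aim is to prove it with as few tools as possible.

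\textit{Related Work.}
The analysis in \cite{DY} shows that the TOS operator is averaged when $\alpha L_h<2$, and \cite{HRY} shows that its averagedness coefficient is tight for monotone inclusions. Objective rates for smooth $f$ appear in \cite{DY,PG}, and tight contraction factors are computed by semidefinite programming in \cite{RTBG}. Following \cite{LRP}, the authors of \cite{WFCP} describe the three oracles by quadratic constraints. They find a family of solutions of their first matrix inequality with Sylvester's criterion in Mathematica, and solve the other two numerically. Semidefinite conditions for a much wider family of splittings are studied in \cite{ACGN}.

The simplest earlier proof of the residual estimate that we know is that of Arag\'on-Artacho and Torregrosa-Bel\'en \cite[Lemma~3.2 and (12)--(15)]{AT}. Dao and Phan \cite[Cor.~4.2]{DP} reach the same estimate through conical averagedness. The proof in \cite{AT} first isolates the inner product that contains $\nabla h$. It splits this product in two, bounds one part by cocoercivity, and bounds the other by the Cauchy--Schwarz and Young inequalities. The resulting three-point inequality is proved in the same way in \cite[Lemma~B.1]{V}. To apply any of \cite{DY,WFCP,AT,DP} to \eqref{eq:prob}, one needs the Baillon--Haddad theorem, which says that $\nabla h$ is cocoercive.

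\textit{Our Contribution.}
In the argument just described, cocoercivity creates a squared gradient term and Young's inequality then cancels it. We show that both steps can be omitted. The textbook proof of cocoercivity \cite[Thm.~2.1.5]{N} subtracts a linear function and compares function values at points displaced by a gradient step. We make those comparisons with the displacement $(x_B^k-x_A^k)/2$ instead, and they give the required estimate at once. Thus the work that previously only established cocoercivity now finishes the proof.

We keep the first step of \cite{AT}, written as an identity, and the residual estimate itself is the one in \cite{AT,DP}. The saving is in its proof. It relies on $h$ being a function, as in \cite{WFCP}, and does not extend to general cocoercive operators. Working with function values has a second benefit: inserting a weight into the same comparisons proves a stronger form of the second theorem of \cite{WFCP}. We also find all solutions of the two sublinear matrix inequalities, which shows that no case of either theorem is lost. The third theorem of \cite{WFCP} is included for completeness, and we claim no simplification of it.

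Section~\ref{sec:pre} sets up the identity. Sections~\ref{sec:sub} and~\ref{sec:lin} state the sublinear and linear rates, Section~\ref{sec:ex} gives an example, and Section~\ref{sec:con} closes. The whole proof of the main result is in Section~\ref{sec:step} and Appendix~\ref{app:1}.

\section{Preliminaries}\label{sec:pre}
Norms and inner products are Euclidean, and $\partial\phi$ is the subdifferential of a closed proper convex function $\phi$.

\begin{define}\textbf{(Proximal operator)}
The point $\prox_{\alpha\phi}(w)$ is the minimizer of $\alpha\phi(x)+\frac12\sq{x-w}$. Equivalently, it is the unique $x$ with $(w-x)/\alpha\in\partial\phi(x)$.
\end{define}

\begin{define}\textbf{(Function classes)}
Let $0\le m\le L\le\infty$, with $m$ finite and $L>0$. We write $\phi\in\mathcal F(m,L)$ if $\phi-\frac m2\sq{\cdot}$ is closed, proper and convex and, when $L<\infty$, $\phi$ has an $L$-Lipschitz gradient on $\R^d$.
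\end{define}

We assume $f\in\mathcal F(m_f,L_f)$, and likewise for $g$ and $h$. The only consequence of $L<\infty$ that we use is the descent inequality \cite[Lemma~1.2.3]{N}: for all $x,w$,
\begin{equation}\label{eq:desc}
\phi(x+w)\le\phi(x)+\ip{\nabla\phi(x)}{w}+\tfrac L2\sq w.
\end{equation}

\subsection{One Step of Three-Operator Splitting}\label{sec:step}
Abbreviate $(x_B^k,y^k,x_A^k,z^k)$ to $v=(b,y,a,z)$ and put
\begin{equation}\label{eq:pqr}
\begin{gathered}
p=\frac{y-a}{\alpha},\quad q=\frac{z-b}{\alpha},\quad r=\frac{2b-y-z}{\alpha},\\
s=p+q+r=\frac{b-a}{\alpha}.
\end{gathered}
\end{equation}
Algorithm~\ref{alg} says exactly that $p\in\partial f(a)$, $q\in\partial g(b)$, $r=\nabla h(b)$ and $z^{k+1}=z-\alpha\lambda s$. The vector $s=s^k$ is the optimality residual, written $\partial f(x_A^k)+\partial g(x_B^k)+\nabla h(x_B^k)$ in \cite{WFCP}.

As in \cite{WFCP}, we assume that the iteration has a fixed point $z^\star$, and we mark the associated vectors with a star. Then $a^\star=b^\star=:x^\star$ and $p^\star+q^\star+r^\star=0$, so $x^\star$ minimizes $F$. Replace $f$ by $f(x^\star+\cdot)-f(x^\star)-\ip{p^\star}{\cdot}$, and treat $g,h$ in the same way with $q^\star,r^\star$. Because \eqref{eq:pqr} is linear, this subtracts from each iterate and subgradient its starred value. Residuals, objective gaps and function classes do not change. In all proofs we may therefore assume
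\begin{equation}\label{eq:norm}
\begin{gathered}
x^\star=z^\star=0,\qquad f,g,h\ge0,\\
f(0)=g(0)=h(0)=0.
\end{gathered}
\end{equation}

Since $z=\alpha s+a+\alpha q$ and $\alpha s=b-a$, we have $\ip zs=\alpha\sq s+\ip sa+\ip q{b-a}$. Hence the increment $D=\sq{z-\alpha\lambda s}-\sq z$ equals
\begin{equation}\label{eq:id}
\begin{aligned}
D={}&-\alpha^2\lambda(2-\lambda)\sq s\\
&-2\alpha\lambda\bigl(\ip pa+\ip qb+\ip ra\bigr).
\end{aligned}
\end{equation}
This is the identity behind \cite[Lemma~3.2]{AT}. It depends only on \eqref{eq:pqr}, so it holds for every $v\in\R^{4d}$.

\subsection{The Matrix Inequalities}
The following matrices are needed to state the hypotheses of \cite{WFCP}. They play no part in our proofs of the sublinear rates. For $\phi\in\{f,g,h\}$ let
\[
S_\phi(x,u)=\ip ux-\frac{m_\phi L_\phi\sq x+\sq u}{m_\phi+L_\phi},
\]
read as $\ip ux-m_\phi\sq x$ when $L_\phi=\infty$. The symmetric matrices of \cite{WFCP} are those with the quadratic forms
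\begin{align*}
v^TQ_1v&=\alpha^2S_g(b,q),\\
v^TQ_2v&=\alpha^2S_h(b,r),\\
v^TQ_3v&=\alpha^2S_f(a,p),\\
v^TW_0v&=D+\theta\sq s,\\
v^TW_1v&=D+\theta\Bigl(\ip sb+\frac{\alpha^2L_f}{2}\sq s-\frac{\sq r}{2L_h}\Bigr),\\
v^TW_2v&=D+(1-\rho^2)\sq z.
\end{align*}
Substituting \eqref{eq:pqr} and $D=\lambda^2\sq{b-a}-2\lambda\ip z{b-a}$ gives the entries printed there. For $j=0,1,2$, we denote by $(\mathrm M_j)$ the condition
\[
W_j+\sigma_1Q_1+\sigma_2Q_2+\sigma_3Q_3\preceq0,\qquad \sigma_1,\sigma_2,\sigma_3\ge0.
\]

\section{Sublinear Rates for TOS}\label{sec:sub}
In this section $m_f=m_g=m_h=0$, $L_g=\infty$ and $L_h<\infty$.

\subsection{Case 1: One Smooth Term}
When $f$ and $g$ may both be nonsmooth, progress is measured by the residual. The Lyapunov function of \cite{WFCP} is $\sq{z^k-z^\star}+\theta\sum_{i<k}\sq{s^i}$, and a scalar condition on $\theta$ makes it nonincreasing.

\begin{thm}\label{thm:1}
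Let $L_f=\infty$, let $\alpha,\lambda,\theta>0$, and set
\[
\bar\theta=\alpha^2\lambda\Bigl(2-\lambda-\frac{\alpha L_h}{2}\Bigr).
\]
(a) If $\theta\le\bar\theta$, then for every $k\ge1$
\begin{equation}\label{eq:rate1}
\min_{0\le i<k}\sq{s^i}\le\frac{\sq{z^0-z^\star}}{\theta k}.
\end{equation}
(b) Condition $(\mathrm M_0)$ holds if and only if $\theta\le\bar\theta$ and $\sigma_1=\sigma_2=\sigma_3=2\lambda/\alpha$.

In particular, $(\mathrm M_0)$ implies \eqref{eq:rate1}, which is \cite[Thm.~1]{WFCP}.
\end{thm}
\begin{proof}
Given in Appendix~\ref{app:1}.
\end{proof}

For $\lambda\in(0,2)$ and $\alpha=(2-\lambda)/L_h$ we get $\bar\theta=\lambda(2-\lambda)^3/(2L_h^2)$. This is the symbolic solution found by computer in \cite{WFCP}. At $\lambda=1/2$ it equals $27/(32L_h^2)$, the constant of \cite[Remark~1]{WFCP}.

\begin{remark}\label{rem:best}
Suppose $\bar\theta>0$. The four positive numbers $\alpha L_h/4$, $\alpha L_h/4$, $\lambda$ and $2-\lambda-\alpha L_h/2$ have sum $2$ and product $L_h^2\bar\theta/16$. By the inequality of arithmetic and geometric means, $\bar\theta\le1/L_h^2$, with equality exactly at $\alpha=2/L_h$, $\lambda=1/2$. For this choice
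\[
\min_{0\le i<k}\sq{s^i}\le\frac{L_h^2\sq{z^0-z^\star}}{k}.
\]
\end{remark}

\subsection{Case 2: Two Smooth Terms}
When $f$ is smooth too, the objective gap $F(x_B^i)-F(x^\star)$ can take the place of $\sq{s^i}$ in the Lyapunov function.

\begin{thm}\label{thm:2}
Let $L_f<\infty$, let $\alpha,\lambda,\theta>0$, and set $t=\theta/(2\alpha\lambda)$.

\noindent(a) If $t\le1$ and
\begin{equation}\label{eq:ours}
\lambda+\frac{\alpha L_h}{2-t}+\alpha L_f\Bigl(t+\frac{t^2}{2-t}\Bigr)\le2,
\end{equation}
then for every $k\ge1$
\begin{equation}\label{eq:rate2}
\min_{0\le i<k}\bigl[F(x_B^i)-F(x^\star)\bigr]\le\frac{\sq{z^0-z^\star}}{\theta k}.
\end{equation}
(b) Condition $(\mathrm M_1)$ holds if and only if $t<1$, $\sigma_1=\sigma_2=\sigma_3=2\lambda(1-t)/\alpha$, and
\begin{equation}\label{eq:theirs}
\lambda+\frac{\alpha L_h}{2-t}+\alpha L_f\Bigl(t+\frac{t^2}{2-2t}\Bigr)\le2.
\end{equation}

In particular, $(\mathrm M_1)$ implies \eqref{eq:rate2}, which is \cite[Thm.~2]{WFCP}.
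\end{thm}
\begin{proof}
Given in Appendix~\ref{app:2}.
\end{proof}

Part (a) covers strictly more parameters than $(\mathrm M_1)$. For example, it allows $t=\lambda=1$ and $\alpha=1/(L_h+2L_f)$, which gives $\theta=2/(L_h+2L_f)$.

\section{Linear Rate for TOS}\label{sec:lin}
For linear convergence the Lyapunov function is $\sq{z^k-z^\star}$. The next statement is \cite[Thm.~3]{WFCP}. It is given there under the assumption $(m_f+m_g+m_h)(1/L_f+1/L_g)/L_h>0$, which the implication does not use.

\begin{thm}\label{thm:3}
Let $\alpha,\lambda>0$ and $\rho\in(0,1)$. If $(\mathrm M_2)$ holds, then $\sq{z^k-z^\star}\le\rho^{2k}\sq{z^0-z^\star}$ for every $k\ge0$.
\end{thm}
\begin{proof}
Given in Appendix~\ref{app:3}.
\end{proof}

The argument is that of \cite{WFCP}, except that we derive the quadratic constraints instead of quoting them. We do not solve $(\mathrm M_2)$ or revisit its duality with the program of \cite{RTBG}.

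\section{Worked Example}\label{sec:ex}
Take $d=1$, $f=g=0$ and $h(x)=L_hx^2/2$. Then $z^\star=0$, $s^k=L_hz^k$ and $z^{k+1}=(1-\alpha\lambda L_h)z^k$. The parameters of \cite[Remark~1]{WFCP} divide $z^k$ by four at each step, and those of Remark~\ref{rem:best} reach the solution in one step.

For any $\alpha,\lambda$ and $z^0\ne0$, the case $k=1$ of \eqref{eq:rate1} reads $\theta\le1/L_h^2$. So no choice of parameters gives a better constant than Remark~\ref{rem:best} in a bound of the form \eqref{eq:rate1} valid for all $k\ge1$. The example says nothing about the best constant for large $k$ alone.

\section{Conclusion}\label{sec:con}
Both sublinear rates of \cite{WFCP} follow from convexity, the descent inequality and the identity \eqref{eq:id}. Comparing function values at the midpoint of the proximal iterates removes the passage through cocoercivity and Young's inequality. In the coordinates \eqref{eq:pqr}, each of the two sublinear matrix inequalities reduces to a scalar inequality, so neither needs a solver.

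\appendices

\section{Proof of Theorem~\ref{thm:1}}\label{app:1}
\begin{proof}
(a) Let $\phi\ge0$ be convex and differentiable, vanish at $0$, and satisfy \eqref{eq:desc}. For any $x,e$ and $u=\nabla\phi(x)$,
\begin{equation}\label{eq:chain}
\begin{aligned}
0\le\phi(x-e)&\le\phi(x)-\ip ue+\tfrac L2\sq e\\
&\le\phi(e)+\ip u{x-2e}+\tfrac L2\sq e\\
&\le\ip u{x-2e}+L\sq e.
\end{aligned}
\end{equation}
The three lines use \eqref{eq:desc} at $x$, convexity, and \eqref{eq:desc} at the minimizer $0$.

By \eqref{eq:norm} we may take $\phi=h$, $x=b$ and $e=(b-a)/2=\alpha s/2$, which gives $\ip ra\ge-\alpha^2L_h\sq s/4$. Convexity and \eqref{eq:norm} give $\ip pa\ge f(a)\ge0$ and $\ip qb\ge g(b)\ge0$. So \eqref{eq:id} yields
\[
\sq{z^{k+1}}-\sq{z^k}\le-\bar\theta\sq{s^k}.
\]
Summing, we get $\theta\sum_{i<k}\sq{s^i}\le\sq{z^0}$, and \eqref{eq:rate1} follows.

(b) The vectors $b,p,q,r$ are free coordinates on $\R^{4d}$, since $z=b+\alpha q$, $a=b-\alpha s$ and $y=a+\alpha p$. By \eqref{eq:id}, the quadratic form in $(\mathrm M_0)$ is affine in $b$, with coefficient
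\begin{equation}\label{eq:slope}
\alpha^2(\sigma_1q+\sigma_2r+\sigma_3p)-2\alpha\lambda(p+q+r).
\end{equation}
An affine function that is bounded above is constant, so $(\mathrm M_0)$ forces $\sigma_1=\sigma_2=\sigma_3=2\lambda/\alpha$. With these values the form is
\[
\bigl(\theta-\alpha^2\lambda(2-\lambda)\bigr)\sq s+2\alpha\lambda\Bigl(\alpha\ip rs-\frac{\sq r}{L_h}\Bigr).
\]
Here $r$ and $s$ vary independently. The maximum over $r$, attained at $r=\alpha L_hs/2$, is $(\theta-\bar\theta)\sq s$. It is nonpositive for all $s$ exactly when $\theta\le\bar\theta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:2}}\label{app:2}
\begin{proof}
(a) The right side of the first line of \eqref{eq:chain} is nonnegative, so $t$ times it is still at most the last line. With $e=w/(2-t)$, this reads
\[
t\phi(x)\le\ip u{x-w}+\frac{L\sq w}{2(2-t)}.
\]
Apply this to $h$ with $(x,w)=(b,\alpha s)$ and to $f$ with $(x,w)=(a,t\alpha s)$. Using also \eqref{eq:desc} for $f$ and convexity for $g$, we obtain
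\begin{align*}
th(b)&\le\ip ra+\frac{\alpha^2L_h}{2(2-t)}\sq s,\\
tf(b)&\le tf(a)+t\alpha\ip ps+\frac{t\alpha^2L_f}{2}\sq s\\
&\le\ip pa+\frac{\alpha^2L_f}{2}\Bigl(t+\frac{t^2}{2-t}\Bigr)\sq s,\\
tg(b)&\le g(b)\le\ip qb.
\end{align*}
Add the three bounds and multiply by $2\alpha\lambda$. By \eqref{eq:id} and \eqref{eq:ours}, the result gives $\theta F(x_B^k)\le\sq{z^k}-\sq{z^{k+1}}$. Summation proves \eqref{eq:rate2}.

(b) The form in $(\mathrm M_1)$ is also affine in $b$, and its coefficient is \eqref{eq:slope} plus $\theta(p+q+r)$. This forces $\sigma_1=\sigma_2=\sigma_3=2\lambda(1-t)/\alpha$. With these values we may evaluate the form at $b=0$, $a=-\alpha s$. After division by $2\alpha\lambda$ it is
\begin{align*}
\frac\alpha2(\lambda-2+t\alpha L_f)\sq s
&+\Bigl[\alpha\ip rs-\frac{2-t}{2L_h}\sq r\Bigr]\\
&+\Bigl[t\alpha\ip ps-\frac{1-t}{L_f}\sq p\Bigr],
\end{align*}
where $s,r,p$ vary independently. For $s\ne0$, the last bracket is bounded above in $p$ only if $t<1$. In that case the multipliers are positive, and the two brackets have maxima
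\[
\frac{\alpha^2L_h}{2(2-t)}\sq s\qquad\text{and}\qquad\frac{t^2\alpha^2L_f}{4(1-t)}\sq s.
\]
So the form is nonpositive exactly when \eqref{eq:theirs} holds. Finally, \eqref{eq:theirs} implies \eqref{eq:ours} because $0<2-2t<2-t$.
\end{proof}

\section{Proof of Theorem~\ref{thm:3}}\label{app:3}
\begin{proof}
Let $\phi\in\{f,g,h\}$ have constants $m,L$, and let $u\in\partial\phi(x)$. We claim that $S_\phi(x,u)\ge0$. By \eqref{eq:norm}, the convex function $\psi=\phi-\frac m2\sq\cdot$ has $0\in\partial\psi(0)$ and $\psi(0)=0$, so $\psi\ge0$. Also $w=u-mx\in\partial\psi(x)$.

If $L=\infty$, then $S_\phi(x,u)=\ip wx\ge\psi(x)\ge0$. If $L<\infty$, then $\psi$ satisfies \eqref{eq:desc} with any constant $K>L-m$, and \eqref{eq:chain} with $e=w/K$ gives $K\ip wx\ge\sq w$. Letting $K\downarrow L-m$, we get
\[
0\le\ip{u-mx}{Lx-u}=(m+L)S_\phi(x,u).
\]

Thus $v^TQ_iv\ge0$ for $i=1,2,3$ at every iterate. Condition $(\mathrm M_2)$ then gives $v^TW_2v\le0$, that is, $\sq{z^{k+1}}\le\rho^2\sq{z^k}$. Induction on $k$ completes the proof.
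\end{proof}

\end{document}
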